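# Gate Collapse: An Exponential Lower Bound for Softmax-Mixed Linear Residual Banks in Federated Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

FoRA adapts a frozen language model through $K$ residual banks mixed by a trainable softmax. The banks can be folded into one wide adapter, yet FoRA trains the factorized form, supported by a kernel comparison and a stationarity bound. We show that these results cannot be strengthened to a polynomial-time guarantee on the loss, even when the hidden layers are fixed and the folded problem is separable logistic regression. We construct a dataset with two distinct examples and effective feature scale $\kappa\le 1/100$. From zero initialization, a quarter of the data stays misclassified for $\exp(\Omega(K/\kappa^2))$ rounds. This holds for any equal-size client partition with full participation, provided the step size $\eta$, local step count $H$ and reference weight $\lambda$ satisfy $\eta H(1+\lambda)\lesssim\kappa^2/\log^2(K/\kappa)$. Folding the banks or freezing the gates fits the same data in polynomially many rounds. For gradient flow with scalar banks and convex losses, we prove an upper bound in terms of how far a bank moves in the wrong direction. Our example attains its exponent up to a constant factor when $\log K\le\kappa^{-2}$.

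## 1 Introduction

Factorizing an adapter leaves its function class unchanged but changes how it trains. FoRA (Anonymous, 2027) relies on this distinction. Its residual adds a direct *Split* branch to a *Bridge* branch, in which $K$ banks are weighted by an input-independent softmax. Each state is equivalent to a single *folded* adapter. FoRA shows that the Bridge adds a positive semidefinite term to the tangent kernel (its Eq. 12) and bounds the average squared gradient (its Theorem 31). It also reports better final accuracy than a folded control (its Appendix D.6).

This paper asks how much the factorized coordinates can lose against the folded ones. We fix the hidden layers, so the folded problem is convex and the gate is the only source of non-convexity. Training starts from zero banks and uniform gates, where the tangent kernel is that of a rescaled linear model. One might therefore expect a slowdown polynomial in $K$.

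The slowdown can be exponential, and training itself produces the bad state. Some banks first grow in a direction that fits the majority of the data. Another bank then takes over that role, and the early banks must change sign to fit the minority. As they shrink, the softmax transfers their logits to the new leader. Their gates become exponentially small well before their weights reach zero.

We make three contributions. First, we prove an $\exp(\Omega(K/\kappa^2))$ lower bound for the discrete federated algorithm with small steps and full participation, allowing local steps, any minibatch order and the global-reference penalty. It is exponential in $K$ at a fixed feature scale, and exponential in $1/\kappa^2$ already for two banks. Second, for gradient flow with scalar banks, we bound the logarithm of the training time by $K(L^2+\text{logarithmic terms})$, where $L$ is the largest wrong-sign bank weight. The term $KL^2$ is necessary. Third, we show that normalization is responsible, since independent gates never fall below their initial values under gradient flow.

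## 2 Related Work

Our results concern federated optimization, overparameterization and softmax dynamics.

### 2.1 Federated Optimization

Lower bounds for FedAvg (McMahan et al., 2017) on convex objectives exploit heterogeneity or noise and are polynomial (Patel et al., 2024). For separable logistic regression with a linear model, local gradient descent converges for every step size and number of local steps (Crawshaw et al., 2025). Work on factorized adapters addresses the error caused by averaging factors (Singhal et al., 2025). Our obstruction is present even with one client, so exact aggregation does not remove it.

### 2.2 Slowdowns from Overparameterization

Du et al. (2017) construct non-convex functions on which gradient descent needs exponential time to pass a chain of saddles. The closest lower bound is due to Shamir (2019), who shows that minimizing $f(w_1\cdots w_k)$ can take time exponential in the depth $k$, with a nearly matching upper bound. We borrow from that work the idea that a required sign change leads through a flat region. There, the flat region comes from a product of many factors. Here each term is one gate times one weight, and zero weights are harmless at initialization. They become a bottleneck only after an excursion.

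### 2.3 Softmax Dynamics

Softmax policy gradient is slow when the best action starts with small probability (Mei et al., 2020). It can also take exponential time on Markov decision processes, whose objective is non-concave in the policy (Li et al., 2021). Varre et al. (2026) study the closest model, a trainable matrix multiplied by a trainable softmax vector. They prove polarization when the loss gradient keeps a fixed direction, and name that alignment as a limitation. Xu et al. (2026) study collapse and recovery of softmax routing. In our example the gradient changes direction. To our knowledge, this is the first exponential lower bound for jointly training linear banks and one softmax on a convex loss from zero weights and uniform gates.

## 3 Background and Problem Setup

### 3.1 Linear Split-Bridge Models

We consider binary classification with one logit, zero base logits and fixed hidden layers. After multiplication by its label, an example is a vector $x=(x_0,x_1,\dots,x_K)$. The block $x_0$ holds the Split features and $x_k$ holds those of bank $k$. The trainable state is $\mathbf w=(\theta,W_1,\dots,W_K,q)$, initialized at zero. With $\pi=\mathrm{softmax}(q)$ and Bridge scale $\beta>0$, the folded weights, signed logit and loss are

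$$v=(\theta,\beta\pi_1W_1,\dots,\beta\pi_KW_K),\qquad z(x)=\langle x,v\rangle,\qquad f(v)=\mathbb E_x\log(1+e^{-z(x)}). \tag{1}$$

An example is *fitted* if $z(x)>0$. The *folded model* trains $v$ directly. The *frozen-gate model* keeps $q=0$. We write $\sigma(z)=1/(1+e^z)$.

### 3.2 Federated Protocol

The data are divided arbitrarily into client datasets of equal size, and all clients participate. In round $n$, each client takes $H$ gradient steps of size $\eta_n>0$. These steps make up whole epochs of equal-size minibatches, in any order. The per-example objective is

$$\log(1+e^{-z(x)})+\tfrac\lambda2\big(z(x)-z^{\rm ref}(x)\big)^2,$$

where $z^{\rm ref}$ is the logit of the broadcast model and $\lambda\ge0$. The server averages the trainable states.

Put $\tau_n=\eta_nH$. The *training time* after $n$ rounds is $t_n=\sum_{j<n}\tau_j$. *Gradient flow* means $\dot{\mathbf w}=-\nabla_{\mathbf w}f(v(\mathbf w))$ with $\mathbf w(0)=0$.

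## 4 Design of the Hard Instance

### 4.1 Construction

Let $K\ge2$, $m=K-1$ and $s\in(0,1]$. Each bank has one feature. The dataset $\mathcal D_{K,s}$ has two types of examples:

| Type | Fraction | Split | Banks $1,\dots,m$ | Bank $K$ |
|---|---|---|---|---|
| A | $3/4$ | $0$ | $s$ | $s/4$ |
| B | $1/4$ | $0$ | $-s$ | $0$ |

The weights $v_1=\dots=v_m=-1/m$ and $v_K=8$ give both types logit $s$. The margin is therefore at least $s/9$. The effective feature scale is $\kappa=\beta s$.

### 4.2 Reduced Dynamics

Local steps and averaging preserve the symmetry of the first $m$ banks. We track

$$a=\kappa W_1,\quad b=\kappa W_K,\quad y=q_1-q_K,\qquad p=\pi_1,\quad r=\pi_K,\quad P=mp=1-r .$$

Then $p/r=e^y$, $z_A=Pa+rb/4$ and $z_B=-Pa$. Define

$$g=\tfrac34\sigma(z_A)-\tfrac14\sigma(z_B),\qquad \varphi=\tfrac3{16}\sigma(z_A).$$

By the chain rule, gradient flow becomes

$$\dot a=\kappa^2pg,\qquad \dot b=\kappa^2r\varphi,\qquad \dot y=Kpr\,(ag-b\varphi). \tag{2}$$

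The analysis uses the potential

$$Q=\frac{me^y+y}{K}-\frac{a^2}{2\kappa^2}. \tag{3}$$

Since $1+me^y=1/r$, Eq. 2 gives $\dot Q=-pb\varphi$.

If bank $K$ stayed at zero, $Q$ would be conserved, and returning $a$ to zero would restore uniform gates. Growth of bank $K$ instead drives $Q$ down to $-\Omega(\kappa^{-2})$. After that, $a$ can be small only if $y\le-\Omega(K/\kappa^2)$. Fitting type B requires $a<0$, while $|\dot a|\le\kappa^2e^y$.

## 5 Theoretical Analysis

We state the lower bound, an upper bound on the same exponent, and a remedy. All proofs are in Appendix A.

**Exponential plateau.**

**Theorem 1.** *There is a universal $c\in(0,1)$ with the following property. Let $K\ge2$, $\kappa\le1/100$ and $T_\star=\exp\big(K/(600\kappa^2)\big)$. Run the protocol of Section 3.2 on $\mathcal D_{K,s}$ with the model in Eq. 1, and suppose that in every round*

$$\tau_n(1+\lambda)\le \frac{c\,\kappa^2}{\log^2(K/\kappa)}. \tag{4}$$

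*Whenever $t_n\le T_\star$, and in particular whenever $n\le T_\star$, no type-B example is fitted and $f\ge(\log2)/4$. The same holds for gradient flow up to time $T_\star$.*

**Proposition 2.** *Run the same protocol on $\mathcal D_{K,s}$ with constant $\tau$ and $\kappa\le1/100$.*

*(a) If $\tau(1+\lambda)\le1$, the frozen-gate model fits all examples at some training time at most $15000K^2/\kappa^2$.*

*(b) If $\tau(1+\lambda)\le1/(288s^2K^{3/2})$, the folded model does so at some training time at most $15000/s^2$. For the largest such $\tau$, this is $O((1+\lambda)K^{3/2})$ rounds.*

*Remark.* Part (a) applies to every constant step size allowed by Eq. 4, so making $q$ trainable alone causes the separation. Along gradient flow, the average of $\|\nabla_{\mathbf w}f\|^2$ over $[0,T_\star]$ is at most $(\log2)/T_\star$. An exponentially small stationarity measure thus coexists with constant excess loss.

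**Optimality of the exponent.** The next result allows a general convex loss and a Split branch of any dimension.

**Theorem 3.** *Let the banks be scalar and let $f\ge0$ be convex and $C^2$. Fix $v^*=(\theta^*,v_1^*,\dots,v_K^*)$, $\varepsilon>0$ and $L\ge0$. Suppose gradient flow satisfies, on $[0,T]$,*

$$f(v)\ge f(v^*)+\varepsilon,\qquad -\operatorname{sign}(v_k^*)\,W_k\le L\quad(1\le k\le K).$$

*Let $\Gamma\ge2$ bound $\beta$, $1/\varepsilon$, $f(0)$, $\|\theta^*\|$ and $\sum_k|v_k^*|/\beta$, and also $\|\theta\|$, $|W_k|$ and $|\partial f/\partial v_k|$ along this trajectory. Then*

$$\log T\le K\,(L^2+10\log\Gamma+5). \tag{5}$$

*For $\beta=1$ and $\kappa\le 1/100$, the dataset $\mathcal D_{K,\kappa}$ meets these hypotheses with $T=T_\star$, $L=84/\kappa$ and $\Gamma=O(K/\kappa^3)$. It attains Eq. 5 up to a universal factor whenever $\log K\le\kappa^{-2}$.*

*Remark.* For a fixed number of scalar banks, the time is polynomial in $\Gamma$ unless a bank travels far with the wrong sign.

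**Independent gates.** The standard balancedness argument (Du et al., 2018) rules out collapse once the gates are decoupled.

**Proposition 4.** *Replace $\pi_k$ by $\psi(q_k)$, where $\psi\in C^2$ and $\psi,\psi'>0$. For banks of any dimension, gradient flow satisfies $\psi(q_k)\ge\psi(0)$ at all times. On data with margin $\gamma$, the unfitted fraction falls below $\varepsilon$ by time $3/(\mu\gamma\varepsilon)^2$, where $\mu=\min\{1,\beta\psi(0)\}$.*

*Remark.* The choice $\psi(q)=e^q/K$ is the softmax with its denominator held at its initial value.

## 6 Conclusion

Training the softmax gates of a linear Split-Bridge residual can turn an easy convex problem into one that takes exponential time. Under gradient flow with scalar banks, the worst-case exponent is of order $KL^2$, up to the logarithmic terms in Eq. 5. These worst-case results do not contradict FoRA's theorems or experiments. They do not cover trainable hidden layers, adaptive optimizers, partial participation or steps beyond Eq. 4. For $K>2$ the example gives $K-1$ banks identical features, and we prove no quantitative robustness to breaking that tie. The upper bound for vector-valued banks remains open.

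## References

Anonymous. FoRA: Forward-only residual adaptation for federated fine-tuning of large language models. Under review at ICLR, 2027.

M. Crawshaw, B. Woodworth, and M. Liu. Constant stepsize local GD for logistic regression: Acceleration by instability. *ICML*, 2025.

S. Du, C. Jin, J. Lee, M. Jordan, B. Póczos, and A. Singh. Gradient descent can take exponential time to escape saddle points. *NeurIPS*, 2017.

S. Du, W. Hu, and J. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.

G. Li, Y. Wei, Y. Chi, Y. Gu, and Y. Chen. Softmax policy gradient methods can take exponential time to converge. *COLT*, 2021.

B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

J. Mei, C. Xiao, B. Dai, L. Li, C. Szepesvári, and D. Schuurmans. Escaping the gravitational pull of softmax. *NeurIPS*, 2020.

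K. K. Patel et al. The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication. arXiv:2405.11667, 2024.

O. Shamir. Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. *COLT*, 2019.

R. Singhal, K. Ponkshe, and P. Vepakomma. FedEx-LoRA: Exact aggregation for federated and efficient fine-tuning of large language models. *ACL*, 2025.

A. Varre, M. Rofin, and N. Flammarion. Gradient flow polarizes softmax outputs towards low-entropy solutions. arXiv:2603.06248, 2026.

S. Xu, M. Deng, and T. Zeng. Softmax routing dynamics in mixture-of-experts models: Collapse and recovery. arXiv:2610.39442, 2026.

## A Proofs

### A.1 Notation and Scope

In Sections A.1–A.3, $\kappa\le1/100$. Set

$$\delta=10^{-9}\kappa^2,\qquad \Lambda=160\log(K/\kappa),\qquad \mathcal R=\{0\le a\le84,\ b\ge0,\ Pb\le\Lambda\}.$$

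A continuous, piecewise $C^1$ path $(a,b,y)$ is *admissible* if, apart from finitely many times,

$$\dot a=\kappa^2p(g+e_1),\qquad \dot b=\kappa^2r(\varphi+e_2),\qquad \dot y=Kpr(ag-b\varphi+e_3), \tag{6}$$

with $|e_1|\le\delta$, $|e_2|\le\delta(\varphi+P)$ and $|e_3|\le\delta(1+|b|\varphi)$. Along such a path,

$$\dot Q=p(-b\varphi+e_3-ae_1). \tag{7}$$

We use two elementary facts. Since $K/m\le2$, Eq. 3 gives

$$Q\le3\ \Longrightarrow\ e^y\le6+a^2/\kappa^2. \tag{8}$$

If $a\ge0$, then $\sigma(z_B)\ge1/2$, so

$$g\le4\varphi-\tfrac18,\qquad z_A\ge2\Rightarrow g\le-\tfrac1{30},\qquad z_A\le2\Rightarrow\varphi\ge\tfrac1{50}. \tag{9}$$

### A.2 One Federated Round

**Lemma 5.** *If $c$ is small enough, Eq. 4 holds, and a round starts in $\mathcal R$, then the linear interpolation of that round over a time interval of length $\tau$ is admissible.*

*Proof.* Plain symbols refer to the broadcast state, and $O(\cdot)$ hides universal constants. Put $\rho=\tau(1+\lambda)$ and $U=\sigma(z_A)+P$. By Eq. 4, $\rho\Lambda^2=O(c\kappa^2)$. Consider the box

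$$\mathcal N=\{|\tilde a-a|\le\tau P,\ \ |\tilde b-b|\le\tau U,\ \ |\tilde y-y|\le3000\,\tau P\}.$$

*Estimates on the box.* The functions $\log p$, $\log r$ and $\log P$ are 1-Lipschitz in $y$. Hence $\tilde p/p$, $\tilde r/r$ and $\tilde P/P$ are $1+O(\tau P)$ on $\mathcal N$. It follows that $\tilde z_B-z_B=O(\tau)$ and

$$\tilde z_A-z_A=\tilde P(\tilde a-a)+\tfrac14\tilde r(\tilde b-b)+(\tilde P-P)(a-\tfrac b4)=O(\tau\Lambda U).$$

For $j\in\{A,B\}$, the negative logit derivative of the local objective is $h_j=\sigma(\tilde z_j)-\lambda(\tilde z_j-z_j)$. Therefore

$$h_A=\sigma(z_A)+O(\rho\Lambda U),\qquad h_B=\sigma(z_B)+O(\rho). \tag{10}$$

The same estimates hold for $\sigma(\tilde z_A)$ and $\sigma(\tilde z_B)$. For small $c$, we obtain $\tilde p\le2p$, $\tilde r\le2r$, $|h_A|\le2\sigma(z_A)+P/\Lambda\le2$ and $|h_B|\le2$.

*Local iterates stay in the box.* A minibatch with type-A fraction $\omega$ changes $(\tilde a,\tilde b,\tilde y)$ by

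$$\eta\Big(\kappa^2\tilde p\,\hat g,\ \ \kappa^2\tilde r\,\hat\varphi,\ \ K\tilde p\tilde r(\tilde a\hat g-\tilde b\hat\varphi)\Big),\qquad \hat g=\omega h_A-(1-\omega)h_B,\quad \hat\varphi=\tfrac14\omega h_A. \tag{11}$$

The first two entries are at most $\eta P$ and $\eta U$ in absolute value. For the third, use $Kp\le2P$, $Pb\le\Lambda$ and $rb\,\sigma(z_A)\le4z_A\sigma(z_A)\le4$. Its absolute value is at most

$$8\eta P\Big(170+\tfrac14r(b+1)\big(2\sigma(z_A)+P/\Lambda\big)\Big)\le3000\,\eta P.$$

By induction, all $H$ local iterates of every client lie in $\mathcal N$.

*Aggregation.* The mean of $\omega$ over clients and steps is exactly $3/4$. Summing Eq. 11 and using Eq. 10, the server increments satisfy

$$\frac{\Delta a}\tau=\kappa^2p\big(g+O(\rho\Lambda)\big),\qquad \frac{\Delta b}\tau=\kappa^2r\big(\varphi+O(\rho\Lambda U)\big),$$

$$\frac{\Delta y}\tau=Kpr\big(ag-b\varphi+O(\rho\Lambda)(1+bU)\big).$$

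We have $U\le6(\varphi+P)$ and $bU\le6b\varphi+\Lambda$. This gives Eq. 6 at the broadcast state, with $O(\rho\Lambda^2)$ in place of $\delta$.

The interpolated path also lies in $\mathcal N$. By the estimates on the box, moving the evaluation point along it adds errors of the same order and changes $\varphi+P$ and $1+|b|\varphi$ by at most a factor of two. Choosing $c$ small makes the total error at most $\delta$. □

### A.3 The Plateau

**Lemma 6.** *An admissible path on $[0,T]$ that starts at the origin, with $T\le T_\star$, stays in $\mathcal R$.*

*Proof.* **Step 1: the first $m$ banks grow.** In the box $|a|\le0.1$, $|b|\le0.3$, both logits lie in $[-0.1,0.1]$. There $0.22\le g\le0.28$ and $0.085\le\varphi\le0.1$, so

$$0.2\kappa^2p\le\dot a\le\kappa^2p,\qquad 0.08\kappa^2r\le\dot b\le0.11\kappa^2r. \tag{12}$$

Let $T_1$ be the first time that $|a|=0.1$, $|b|=0.3$ or $y=-1/2$. Until then $p\ge0.6r$, so $\dot a\ge\dot b>0$ and $0\le b\le a$. If $T_1$ is not reached, the lemma follows.

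Before $T_1$ we have $ag\ge b\varphi$ and $Kr\le2$. Hence $\dot y\ge-4\delta p\ge-20\delta\dot a/\kappa^2$, which keeps $y>-1/2$. Thus $a(T_1)=0.1$.

Eq. 7 gives $\dot Q\le2\delta p\le10\delta\dot a/\kappa^2$. Since $Q(0)<1$, we have $Q\le2$ on $[0,T_1]$. By Eq. 8, $e^y\le\kappa^{-2}$ there, so Eq. 12 gives $\dot b\ge0.08\kappa^2\dot a$. Consequently,

$$0.008\kappa^2\le b(T_1)\le0.1 .$$

Let $T_3$ be the first time after $T_1$ at which $a=0.05$, or $T$ if there is none. Steps 2–6 concern $[T_1,T_3]$.

**Step 2: $Pa\le2$ and $b\ge b(T_1)$.** Work on the maximal interval where $b>0$. If $Pa\ge2$, then $z_A\ge2$ and $a\ge2$. Eqs. 6 and 9 then give $\dot a<0$ and $\dot y<0$, so $Pa$ decreases. Hence $Pa\le2$.

If $b\le16$, it follows that $z_A\le6$ and $\varphi\ge10^{-4}$. Therefore

$$0.8\kappa^2r\varphi\le\dot b\le2\kappa^2r\varphi\qquad\text{whenever }b\le16. \tag{13}$$

So $\min\{b,16\}$ is nondecreasing, $b\ge b(T_1)$, and the maximal interval is all of $[T_1,T_3]$.

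**Step 3: $a\le84$.** Suppose $a>4$ and $\dot a>0$. Step 2 gives $p\le P<1/2<r$. Eq. 9 gives $z_A<2$, and hence $b<16$. By Eqs. 9 and 13, $\dot a\le4\kappa^2r\varphi\le5\dot b$. Thus $a-5\min\{b,16\}$ is nonincreasing whenever $a>4$, and $a\le4+80$.

**Step 4: a monotone potential.** Let $\widehat Q=Q+4000\delta a/\kappa^2$, so that $Q\le\widehat Q\le Q+1$. By Eq. 7,

$$\frac{d\widehat Q}{dt}\le p\big(-(1-\delta)b\varphi+85\delta+4000\delta(g+e_1)\big).$$

If $z_A\ge2$, the last term in parentheses is at most $-100\delta$. If $z_A<2$, then $b\varphi\ge0.008\kappa^2/50\ge4\cdot4085\,\delta$, and $g+e_1\le1$. In both cases,

$$\frac{d\widehat Q}{dt}\le-\tfrac12pb\varphi. \tag{14}$$

In particular, $Q\le\widehat Q(T_1)\le3$.

**Step 5: $Pb\le\Lambda$.** Let $J=b/8+\log(P/r)=b/8+y+\log m$ and $J_0=20\log(K/\kappa)$. If $b\le672$, Eq. 8 and Step 3 give $J\le J_0$.

Suppose $J>J_0$. Then $b>672\ge8a$. Using $a\ge0.05$ and Eq. 9, we get $ag\le b\varphi/2-1/160$. Since $Kp\ge P$, this yields $\dot y\le-Pr/200$.

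We also have $\varphi\le P$. Otherwise $P<\varphi\le3/16$, so $r>1/2$ and $P<\frac3{16}e^{-b/8}$, which would give $J<0$. Hence $\dot b\le2\kappa^2rP$ and $\dot J<0$.

It follows that $J\le J_0$ throughout. Then $P\le\min\{1,e^{J_0-b/8}\}$ and $Pb\le8J_0=\Lambda$. The path is therefore in $\mathcal R$ up to time $T_3$.

**Step 6: the potential drops.** Suppose for contradiction that $a(T_3)=0.05$. By Eq. 12, $a$ cannot fall below $0.1$ while $b\le0.3$. So $b$ first reaches $0.3$ at some $T_2<T_3$, and $a\ge0.1$ on $[T_1,T_2]$.

If $y\le0$ at some time in $[T_1,T_2]$, Eq. 3 gives $\widehat Q\le2-1/(200\kappa^2)$ at that time. Otherwise $p>r$ on $[T_1,T_2]$, and Eqs. 13 and 14 give $d\widehat Q/dt\le-b\dot b/(4\kappa^2)$. Then $\widehat Q(T_2)\le3-(0.3^2-0.1^2)/(8\kappa^2)$. In either case, monotonicity gives

$$Q\le3-\frac1{200\kappa^2}\qquad\text{on }[T_2,T_3].$$

**Step 7: the return takes too long.** Within $[T_2,T_3]$, the variable $a$ crosses $[0.05,0.075]$. While it lies in this range,

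$$\frac yK\le Q+\frac{a^2}{2\kappa^2}\le3-\frac{0.00218}{\kappa^2}\le-\frac1{600\kappa^2}.$$

Thus $|\dot a|\le\kappa^2p\le\kappa^2e^y\le\kappa^2/T_\star$. The crossing takes time at least $T_\star/(40\kappa^2)>T$, a contradiction. Hence $T_3=T$. □

**Proof of Theorem 1.** Interpolate the server iterates linearly at the times $t_n$. The origin is in $\mathcal R$. Applying Lemmas 5 and 6 alternately shows that the path is admissible and in $\mathcal R$ through every round with $t_n\le T_\star$. In $\mathcal R$ we have $z_B=-Pa\le0$, so type B contributes at least $(\log2)/4$ to the loss. Eq. 4 implies $t_n\le n$. Gradient flow is admissible with zero errors, so Lemma 6 applies to it directly. □

### A.4 Folded and Frozen-Gate Models

**Proof of Proposition 2.** Consider a linear model with feature norms at most $R$ and margin $\gamma\le R$. Suppose $\tau(1+\lambda)\le\gamma/(32R^3)$.

Within distance $2\tau R$ of the broadcast point, each coefficient $\sigma(\tilde z)-\lambda(\tilde z-z)$ differs from $\sigma(z)$ by at most $2\tau(1+\lambda)R^2\le\gamma/(16R)$. Each local step then has length at most $2\eta R$, so all local iterates remain within that distance. The server step is therefore $-\tau(\nabla f+e)$ with $\|e\|\le\gamma/16$.

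If at least a quarter of the data is unfitted, the inner product with a unit separator gives $\|\nabla f\|\ge\gamma/8\ge2\|e\|$. The loss is $R^2/4$-smooth and $\tau R^2\le1/32$. The round thus lowers it by at least $\tau\|\nabla f\|^2/4\ge\tau\gamma^2/256$. Since $f(0)=\log2$, less than a quarter is unfitted at some training time at most $178/\gamma^2$. On $\mathcal D_{K,s}$, this means that every example is fitted.

For (b), take $R=s\sqrt K$ and $\gamma=s/9$. For (a), multiply both by $\beta/K$. The step threshold becomes $\sqrt K/(288\kappa^2)\ge1$. □

### A.5 Upper Bound for Scalar Banks

We work with the variables $e^{-q_k}$, which also appear in the potential of Varre et al. (2026), and weight them by the Gaussian Mills ratio.

**Proof of Theorem 3.** Let $g_k=\partial f/\partial v_k$ and $D=\sum_{k\ge1}v_kg_k$. Gradient flow reads

$$\dot W_k=-\beta\pi_kg_k,\qquad \dot q_k=-\pi_k(\beta W_kg_k-D).$$

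Hence $\sum_kq_k=0$ at all times, and $Z=\sum_ke^{q_k}\ge K$. Put $Y_k=e^{-q_k}$ and introduce the clock $S(t)=\int_0^tdt'/Z$. Then

$$\frac{dY_k}{dS}=\beta W_kg_k-D,\qquad \frac{dW_k}{dS}=-\frac{\beta g_k}{Y_k}. \tag{15}$$

Let $M(u)=e^{u^2/2}\int_u^\infty e^{-x^2/2}dx$. This function is positive and decreasing, and $M'=uM-1$. For $u\ge-L$ it is at most $3e^{L^2/2}$. When $v_k^*\neq0$, write $\varsigma_k=\operatorname{sign}(v_k^*)$ and $M_k=M(\varsigma_kW_k)$. Eq. 15 gives the cancellation

$$\frac{d}{dS}(Y_kM_k)=\beta\varsigma_kg_k-DM_k .$$

Define $\Psi=\beta^{-1}\sum_k|v_k^*|Y_kM_k\ge0$, so that $\Psi(0)\le2\Gamma$. By convexity,

$$\sum_{k\ge1}v_k^*g_k\le-\varepsilon+D+2\Gamma\|\dot\theta\|.$$

Also $D=-\sum_kW_k\dot W_k$, so $|D|\le\sqrt K\,\Gamma\|\dot{\mathbf w}\|$. Therefore

$$\frac{d\Psi}{dS}\le-\varepsilon+|D|\big(1+3\Gamma e^{L^2/2}\big)+2\Gamma\|\dot\theta\|\le-\frac1\Gamma+5\sqrt K\,\Gamma^2e^{L^2/2}\|\dot{\mathbf w}\|. \tag{16}$$

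Write $\bar S=S(T)$. Gradient flow satisfies $\int_0^T\|\dot{\mathbf w}\|^2dt\le f(0)\le\Gamma$. By Cauchy–Schwarz and $Z\ge K$,

$$\int_0^T\|\dot{\mathbf w}\|\,\frac{dt}Z\le\sqrt{\Gamma\bar S/K}.$$

Integrating Eq. 16 and using $\Psi\ge0$ gives $\bar S\le2\Gamma^2+5\Gamma^{7/2}e^{L^2/2}\sqrt{\bar S}$. Hence $\bar S\le26\,\Gamma^7e^{L^2}$.

By Eq. 15, $Y_k\le1+2\Gamma^3\bar S\le\bar Y$, where $\bar Y=53\,\Gamma^{10}e^{L^2}$. Since $\prod_kY_k=1$, we get $Z\le K\bar Y^{K-1}$. Thus

$$T=\int_0^{\bar S}Z\,dS\le K\bar Y^K\le(2\bar Y)^K,$$

which proves Eq. 5.

*Tightness.* On $\mathcal D_{K,\kappa}$ with $\beta=1$, take $\theta^*=0$, $v_k^*=-3/(m\kappa)$ for $k\le m$, and $v_K^*=24/\kappa$. Both logits equal $3$, so $f(v^*)<0.05$. By Theorem 1, we may take $\varepsilon=0.1$ and $T=T_\star$.

Lemma 6 gives $0\le W_k\le84/\kappa$ for $k\le m$ and $W_K\ge0$, so $L=84/\kappa$ is valid. If $b\ge2\Lambda$, then $Pb\le\Lambda$ gives $r\ge1/2$, and Eq. 2 gives $\dot b\le e^{-b/8}$. Hence $b\le2\Lambda+8\log(1+T_\star)=O(K/\kappa^2)$, and $\Gamma=O(K/\kappa^3)$ suffices. When $\log K\le\kappa^{-2}$, both sides of Eq. 5 are $\Theta(K/\kappa^2)$. □

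### A.6 Independent Gates

**Proof of Proposition 4.** With $g_k=\nabla_{v_k}f$, the flow is $\dot W_k=-\beta\psi(q_k)g_k$ and $\dot q_k=-\beta\psi'(q_k)\langle W_k,g_k\rangle$. Differentiating both sides shows that

$$\int_0^{q_k}\frac{\psi(u)}{\psi'(u)}\,du=\tfrac12\|W_k\|^2$$

at all times. Hence $q_k\ge0$ and $\psi(q_k)\ge\psi(0)$. It follows that $-df/dt\ge\mu^2\|\nabla_vf\|^2$.

While at least a fraction $\varepsilon$ of the data is unfitted, $\|\nabla_vf\|\ge\gamma\varepsilon/2$. Since $f(0)=\log2$, this can last for time at most $4\log2/(\mu\gamma\varepsilon)^2<3/(\mu\gamma\varepsilon)^2$. □
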